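# On Mixtures of Markov Chains That Need Doubly Exponentially Many Trails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trajectories of length three are needed to learn a mixture of Markov chains that their distribution determines uniquely. We construct mixtures of *two* nearly uniform chains on $n$ states for which error $\epsilon$ takes $(1/\epsilon)^{2^{\Omega(n)}}$ trajectories, for every $\epsilon$ below an absolute constant. For two chains, we show that the exponent of $1/\epsilon$ is always $2^{O(n)}$. If all transition probabilities are positive, it drops to an absolute constant once the trajectories have length four.

## 1 Introduction

A mixture of Markov chains describes a population in which each individual follows one of $L$ chains on the same $n$ states. The observer sees short trajectories, called trails, and is not told which chain produced them. Gupta, Kumar, and Vassilvitskii [4] showed that, when $n\ge 2L$, the exact distribution of trails of three states determines almost every mixture. Their main hypothesis is that the mixture is *well-distributed*: a certain co-kernel has its least possible dimension, $L$.

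They end with two questions: whether this hypothesis is necessary for unique reconstruction, and what happens when the distribution is known only through samples. One might hope that whenever 3-trails determine a mixture, a moderate number of them determine it approximately. In this paper we show that this fails already for two chains, and we determine the size of the failure.

To see where the difficulty comes from, consider a single state $j$. The edge by which a trail enters $j$ is evidence about its chain, and so is the edge by which it leaves. A 3-trail measures only the product of the two. Hence the first kind of evidence can be multiplied by a number $z$, and the second divided by $z$, at no visible cost. Each state thus hides a number and its inverse. We wire states together so that these numbers must satisfy equations of our choice.

Earlier work on this model mostly gives sufficient conditions. Spaeh and Tsourakakis [12] extend the algorithm of [4] to co-kernels whose extra dimensions come from disconnected chains. They also point out that the algorithm uses distinct ratios of starting probabilities. Higgins and Jochmans [6] give conditions for identification from three transitions, and Kausik, Tan, and Tewari [8] learn from trails longer than the mixing time. In other mixture models, the sample complexity is known to deteriorate with the number of components [5, 10]. In our main example there are two components, a constant distance apart.

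Our construction borrows several ideas. It is a universality theorem in the tradition of Mnëv [9], and the use of addition and inversion as the basic operations is from Abrahamsen, Adamaszek, and Miltzow [1]. Repeated powering is the classical source of large Łojasiewicz exponents; see [2, Example 1]. Hardness of deciding identifiability has been proved by planting a solution in a polynomial system, for linear causal models [3] and for parameterized families of hidden Markov models [13].

**Our contributions.** Call a mixture *$t$-identifiable* if its $t$-trail distribution determines it.

(i) We construct 3-identifiable mixtures of two chains that need $(1/\epsilon)^{2^{\Omega(n)}}$ 3-trails, in the two-point sense of Definition 2. Their parameters have $O(\log n)$ bits. We can make all transition probabilities lie within 1% of $1/n$. Alternatively, allowing zeros, we can take any fixed $L\ge2$ and a co-kernel of dimension $L+1$.

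(ii) We show that for every 3-identifiable mixture of two chains, the exponent of $1/\epsilon$ is $2^{O(n)}$. If all observation matrices have rank two and the co-kernel has dimension at most $D$, the worst exponent is $2^{\Theta(D)}$.

(iii) We show that every 4-identifiable mixture of two chains with positive transition probabilities can be learned from 4-trails with an absolute constant as the exponent. If zeros are allowed, the exponent for $t$-trails can be $2^{\Omega(n/t)}$ for every fixed $t\geq 3$.

(iv) We show that deciding 3-identifiability of two nearly uniform chains is complete for the universal theory of the reals.

In the upper bounds of (ii) and (iii), the constant in front of the power of $1/\epsilon$ depends on the mixture.

**Organization.** Section 2 gives the definitions, and Section 3 describes what 3-trails reveal about two chains. Section 4 presents the construction in four steps. Section 5 derives the lower bounds, and Section 6 proves the upper bounds.

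## 2 Preliminaries

A *mixture* $\theta$ consists of stochastic $n\times n$ matrices $M^1,\dots,M^L$ and starting probabilities $s_i^\ell\ge0$ that sum to 1. A *$t$-trail* is drawn by choosing $(\ell,i)$ with probability $s^\ell_i$ and taking $t-1$ steps from $i$ under $M^\ell$. The *observation matrices* record the distribution of 3-trails:
$$O_j(i,k)=\sum_\ell s^\ell_iM^\ell(i,j)M^\ell(j,k).$$
As in [4], the *recovery error* is the following minimum over permutations $\pi$ of the chains:
$$\operatorname{err}(\theta,\theta')=\min_\pi\frac1{2nL}\sum_{\ell,i,j}\big|M^\ell(i,j)-M'^{\pi(\ell)}(i,j)\big|.$$
It satisfies the triangle inequality.

**Definition 1 (Identifiable).** *A mixture is $t$-identifiable if its starting probabilities are positive, and every mixture of $L$ chains with the same $t$-trail distribution equals it up to the order of the chains.*

**Definition 2 (Needing trails).** *A $t$-identifiable mixture $\theta$ needs $\epsilon^{-k}$ $t$-trails if, for every $\epsilon\in(0,\epsilon_0]$, there is a $t$-identifiable $\theta'$ with the following property. Any estimator that has recovery error at most $\epsilon$ with probability at least $2/3$ on each of $\theta$ and $\theta'$ uses at least $\epsilon^{-k}$ independent $t$-trails.*

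In all our results, $\epsilon_0>0$ depends only on $L$ and $t$. In particular, the lower bounds apply at constant accuracy.

Let $E_{ij}\in\mathbb R^L$ have coordinates $E^\ell_{ij}=s^\ell_iM^\ell(i,j)$. The *co-kernel* of [4] is the space of families of vectors $\varphi_j,\psi_i\in\mathbb R^L$ such that
$$\langle\varphi_j,E_{ij}\rangle=\langle\psi_i,E_{ij}\rangle\quad\text{for all }i,j.$$
The constant families form a subspace of dimension $L$. The mixture is *well-distributed* if there are no others.

## 3 What 3-trails reveal

Let $L=2$, and name the chains $+$ and $-$. The weights $w_{ij}=E^+_{ij}+E^-_{ij}$ and $w_i=\sum_jw_{ij}$ are marginals of the 3-trail distribution. Assume that every $w_i$ is positive, and call $(i,j)$ an *edge* if $w_{ij}>0$. Define the *biases* $y_{ij},b_i\in[-1,1]$ of edges and states by
$$E^\pm_{ij}=w_{ij}\frac{1\pm y_{ij}}2,\qquad s_i^\pm=w_i\frac{1\pm b_i}2.$$
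Then $b_i=\sum_jw_{ij}y_{ij}/w_i$. If every $|b_i|<1$, the weights and biases determine the mixture. Swapping the chains negates all biases.

For edges $(i,j)$ and $(j,k)$, define the observable quantity $C_j(i,k)$ by
$$O_j(i,k)=\frac{w_{ij}w_{jk}}{w_j}\big(1+C_j(i,k)\big).\tag{1}$$

**Lemma 3.** *For each state $j$, the following hold.*

*(a) If $|b_j|<1$, then $C_j(i,k)=(y_{ij}-b_j)(y_{jk}-b_j)/(1-b_j^2)$.*

*(b) If $C_j(i,k)=u_iv_k$ for nonzero vectors $u,v$, then there are $\mu_j\ne0$ and $\lambda_j$ with*
$$y_{ij}=b_j+\mu_ju_i,\qquad y_{jk}=b_j+\lambda_jv_k,\qquad\lambda_j\mu_j=1-b_j^2.$$

*(c) If $C_j=0$ and two edges out of $j$ have different biases, then every edge into $j$ has bias $b_j$.*

*Proof.* Let $g_k=w_j\big(M^+(j,k)-M^-(j,k)\big)/(2w_{jk})$. Substituting the definitions gives
$$C_j(i,k)=(y_{ij}-b_j)g_k,\qquad y_{jk}-b_j=(1-b_j^2)g_k.$$
This proves (a) and (c). For (b), note that the factors of a rank-one matrix are unique up to scaling. $\square$

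When the starting probabilities are positive, $O_j$ has rank two exactly when the bias is constant neither on the edges into $j$ nor on the edges out of $j$. Also, a co-kernel element is the same as a family of affine functions $\varphi_j,\psi_i:\mathbb R\to\mathbb R$ with
$$\varphi_j(y_{ij})=\psi_i(y_{ij})\quad\text{on every edge}.\tag{2}$$

## 4 Construction

Let $\Phi$ be a system of equations of degree at most two, with rational coefficients, in variables $x_1,x_2,\dots$. Assume that every real solution has all $|x_i|\le1$. Let $m$ be the total number of variables, equations, and monomials, and let $R\ge1$ be an integer.

**Theorem 4 (Universality).** *For each variant below, one can compute a rational distribution on 3-trails over $n=4R+O(m)$ states, in time polynomial in $R$ and the length of $\Phi$. Up to swapping the chains, the two-chain mixtures with this distribution are in bijection with the real solutions $x$ of $\Phi$. Each such mixture $\theta_x$ has positive starting probabilities, and in the respective variant:*

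*(A) every transition probability is within 1% of $1/n$;*

*(B) every $O_j$ has rank two, and the co-kernel has dimension $O(m)$;*

*(C) all but one $O_j$ have rank two, and the co-kernel has dimension 3.*

The proof has four steps, which we list first and then carry out.

(i) *Normal form*: We rewrite $\Phi$ using only inversions and linear equations with three terms.

(ii) *Gadgets*: We assign states to the unknowns and equations, and define the distribution.

(iii) *Decoding*: We find all mixtures that have this distribution.

(iv) *Co-kernel*: We verify (A), (B), and (C).

### 4.1 Normal form

We build a system $\Psi$ of size $O(m)$. Its unknowns come in pairs $z_a,z_{a^*}$, where $a^*\neq a$ and $a^{**}=a$. Its equations are $z_0=1$, the equation $z_az_{a^*}=1$ for each pair, and *sums*
$$\gamma_1z_{a_1}+\gamma_2z_{a_2}=\gamma_3z_{a_3},\tag{3}$$
where $a_1,a_2,a_3$ are distinct and $\gamma_1,\gamma_2,\gamma_3>0$. Every unknown introduced below comes with its partner.

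Start with $z_0$ and with unknowns $z_i$ that stand for $2+x_i$. Each product $x_ix_j$ is a difference of squares of the forms $\xi=(x_i\pm x_j)/2$. For each such $\xi$, introduce $z_a,z_{a'},z_{a''}$ and impose
$$z_a=2+\xi,\qquad z_{a'}=2-\xi,\qquad z_{a^*}+z_{(a')^*}=4z_{(a'')^*}.$$
These force $z_{a''}=4-\xi^2$. Using $z_0$ for constants, these equations and those of $\Phi$ all become homogeneous linear equations in the unknowns.

In each linear equation, move the negative terms to the other side and add $z_0$ to both sides. Then form the partial sums of each side, starting from $z_{0^*}$ and adding one term at a time. Use a new unknown for each partial sum, except that the two sides share their last one. Every step is an equation of the form (3).

The real solutions of $\Psi$ correspond bijectively to those of $\Phi$. In each of them the partial sums are at least 1, and the earlier unknowns lie in $[1/4,4]$. We can therefore compute an integer $K$ such that all coefficients of $\Psi$, and all coordinates of its solutions, lie in $[1/K,K]$.

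Two further properties will be useful. First, changing a constant term of $\Phi$ by $\kappa$ changes only coefficients of $z_0$, each by at most $|\kappa|$. Second, $K=O(1)$ if each equation of $\Phi$ has boundedly many monomials, a bounded constant term, and all other coefficients $\pm1$.

### 4.2 Gadgets

There are four kinds of states.

- There are two *anchors*, $h_+$ and $h_-$.
- In variants (B) and (C), each sum has an *adder*. Each adder also brings two new *spare* unknowns $z_{p_0},z_{p_1}$, with their partners.
- In variant (A), each sum has a *flat state*. Variant (C) has a single flat state $f_0$, and variant (B) has none.
- Each unknown $z_a$ has a *group* $a$ of *variable states*, half of sign $+$ and half of sign $-$. Groups $1$ and $1^*$ have $2R$ states each, and all other groups have two. We write $(a,\sigma)$ for a fixed state of sign $\sigma$ in group $a$.

The *core* consists of all states except the adders; let $N$ be its size. Every ordered pair of core states, including each loop, is an edge. An adder has only the five edges listed below. Each edge has a *label* $c_{ij}$, which is 0 unless it is listed here.

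1. An edge from group $a^*$ to a state of sign $\sigma$ in group $a$ has label $\sigma$. As an exception, if $p$ is one of the indices $p_0,p_1$ of an adder, the edge $(p^*,+)\to(p,-)$ has label $-2$.
2. The edges from $h_\sigma$ to $h_+$, $h_-$, and $(0,\sigma)$ have label $\sigma$.
3. The edges from the flat state of (3) to $(a_1,+),(a_2,+),(a_3,+)$ have labels $\gamma_1,\gamma_2,-\gamma_3$.
4. The adder of (3) has edges to $(a_1,+),(a_2,+),(a_3,+)$, with labels $-2\gamma_1,\gamma_2,2\gamma_3$. It has edges from $(p_0^*,+)$ and $(p_1^*,+)$, both with label 1.
5. The edge from $f_0$ to any variable state of sign $\sigma$ has label $\sigma$.

Note that the labels out of each variable state sum to zero.

Let $w$ be uniform on the edges, and put $\delta=1/(1000K^2)$ and $\eta=3\delta/N$. Define the distribution by (1), with $C_j=0$ at flat states and $C_j(i,k)=u_iv_k$ elsewhere:

| State $j$ | $u$, on edges into $j$ | $v$, on edges out of $j$ |
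|---|---|---|
| variable state | $\delta c_{ij}$ | $\delta c_{jk}$ |
| anchor $h_\sigma$ | $\delta c_{ij}-\sigma\eta$ | $(\delta c_{jk}-\sigma\eta)/(1-\eta^2)$ |
| adder, in the order of rule 4 | $(0,\delta)$ | $(-\delta,0,\delta)$ |

Trails that use a non-edge have probability zero. Each $v$ sums to zero, and $|C_j(i,k)|<1$. So this is a probability distribution, and its 2-trail marginal is $w$.

### 4.3 Decoding

Take any two-chain mixture with this distribution. We determine its biases.

*Edges with label 0.* Lemma 3(b) applies at each anchor and variable state. At such a state, the incoming edges with label 0 share one bias, and so do the outgoing ones. Every variable state has a loop with label 0 and an edge with label 0 to each anchor. Each anchor has an edge with label 0 to a variable state. Hence all these biases equal a single number $\bar y$.

*Anchors.* Let $\lambda_\sigma,\mu_\sigma$ be the multipliers at $h_\sigma$. An edge with label $c$ has bias $\bar y+\mu_\sigma\delta c$ if it enters $h_\sigma$, and bias $\bar y+\lambda_\sigma\delta c/(1-\eta^2)$ if it leaves $h_\sigma$. Moreover, $b_{h_\sigma}=\bar y+\sigma\mu_\sigma\eta$.

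The four edges between anchors have nonzero labels. So $\mu_+=\mu_-=\mu$, say, and $\lambda_\pm=\mu(1-\eta^2)$. Therefore
$$\mu^2(1-\eta^2)=1-(\bar y+\sigma\mu\eta)^2\qquad\text{for }\sigma=\pm.$$
Subtracting the two equations gives $\bar y=0$, and then $\mu^2=1$. We order the chains so that $\mu=1$. Every edge out of an anchor now has bias $\delta c_{ij}$.

*Variable states.* At a variable state $j$, the loop has $u_j=0$ and bias 0, so $b_j=0$. Incoming edges thus have bias $\delta c_{ij}\mu_j$, and outgoing edges have bias $\delta c_{jk}/\mu_j$.

All edges between groups $a$ and $a^*$ have nonzero labels. Hence $\mu_j$ takes a single nonzero value $z_a$ on group $a$, and $z_az_{a^*}=1$. That is,
$$y_{ij}=\delta c_{ij}z_a\quad\text{whenever $j$ is in group $a$ or $i$ is in group $a^*$}.\tag{4}$$
The edge $h_+\to(0,+)$ gives $z_0=1$.

*Flat states.* A flat state $f$ has an edge of bias 0 to an anchor, and by (4) it has an outgoing edge of nonzero bias. By Lemma 3(c), all edges into $f$ have bias $b_f$. One of them comes from an anchor, so $b_f=0$. In particular, edges between flat states have bias 0.

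Now $b_f$ is the average bias out of $f$. For the flat state of a sum, $b_f=0$ is therefore exactly equation (3). For $f_0$ it holds automatically.

*Adders.* By Lemma 3(b), the three biases out of an adder $g$ form an arithmetic progression. By (4) they are
$$-2\delta\gamma_1z_{a_1},\qquad\delta\gamma_2z_{a_2},\qquad2\delta\gamma_3z_{a_3}.$$
This again gives (3).

So in every variant $z$ solves $\Psi$, and the unknowns of $\Psi$ lie in $[1/K,K]$. At an adder we have $b_g=\delta\gamma_2z_{a_2}$ and $\lambda_g=2\gamma_1z_{a_1}+\gamma_2z_{a_2}>0$. Its two incoming edges then determine the spare unknowns:
$$z_{p_e}=\gamma_2z_{a_2}+e\cdot\frac{1-\delta^2\gamma_2^2z_{a_2}^2}{2\gamma_1z_{a_1}+\gamma_2z_{a_2}},\qquad e\in\{0,1\}.\tag{5}$$
These lie in $[K^{-2},2K^2]$. Every bias is thus at most $4K^2\delta=0.004$ in absolute value, and the solution determines the mixture.

Conversely, take a solution of $\Psi$ and extend it by (5). Define the biases by (4) where it applies, and by $y_{ij}=\delta c_{ij}$ elsewhere. Averaging gives $b_j=0$ at variable and flat states, $b_{h_\sigma}=\sigma\eta$, and $b_g=\delta\gamma_2z_{a_2}$ at adders. Lemma 3(a) then returns the prescribed $C_j$ at every state.

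Distinct solutions give distinct biases, and the loop at $h_+$ fixes the order of the chains. This proves the bijection.

### 4.4 Co-kernel

In variant (A) all states are in the core, so
$$M^\pm(i,j)=\frac{1\pm y_{ij}}{n(1\pm b_i)},$$
which is within 1% of $1/n$.

In every variant, the outgoing biases are non-constant at all states, and the incoming biases are constant exactly at flat states. This gives the ranks in (B) and (C).

Now consider a solution of (2) in variant (B) or (C). As in Section 4.3, the edges of bias 0 force all functions attached to core states to have the same constant term. A core edge $(i,j)$ of nonzero bias then forces $\psi_i$ and $\varphi_j$ to have the same slope. So the functions $\varphi$ of group $a$ and $\psi$ of group $a^*$ share one slope, and the anchors share the slope for $a=0$.

Each function attached to an adder is determined by two edges with different biases. In (B), the dimension is therefore at most one more than the number of groups, which is $O(m)$.

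In (C), the edges out of $f_0$ equate all the slopes above. Hence all functions coincide, except for $\varphi_{f_0}$, whose slope is free. The dimension is 3. This completes the proof of Theorem 4. $\square$

## 5 Lower bounds

We apply the construction to a system whose only solution is extremely sensitive to one constant.

### 5.1 Two chains and 3-trails

**Theorem 5.** *For infinitely many $n$, there is a mixture of two chains on $n$ states, with rational parameters of $O(\log n)$ bits, that needs $\epsilon^{-2^{\Omega(n)}}$ 3-trails. It can be chosen to have all transition probabilities within 1% of $1/n$, or instead to have a co-kernel of dimension 3.*

*Also, for every large $D$, there is a mixture of two chains that needs $\epsilon^{-2^{\Omega(D)}}$ 3-trails, has all $O_j$ of rank two, and has a co-kernel of dimension at most $D$.*

*Proof.* For $\kappa\in[0,1]$, let $\Phi_\kappa$ be the system
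$$x_i'=x_i^2,\quad x_{i+1}=x_ix_i'\quad(1\le i<r),\qquad x_r=\kappa.$$
It has exactly one real solution. This solution has all coordinates in $[0,1]$ and satisfies $x_1^k=\kappa$, where $k=3^{r-1}$.

Apply any variant of Theorem 4, choosing $R=\Theta(r)$ so that $R\ge n/8$. The graph does not depend on $\kappa$, and we can use the same absolute constants $K$ and $\delta$ for all $\kappa$ and $r$. Let $\theta$ and $\theta'$ be the mixtures for $\kappa=0$ and $\kappa=\tau^k$, where $0<\tau\le1$. Both are 3-identifiable, and the parameters of $\theta$ have $O(\log n)$ bits.

The two distributions are close. Their labels differ only on edges into $(0,+)$, and by at most $2\tau^k$. So each $C_j(i,k')$ changes by at most $\tau^k$. By (1), the total variation distance is at most $\tau^k$.

The two mixtures are far apart. On the $4R^2$ edges from group $1^*$ to group $1$, the transition probabilities are $(1\pm\delta(2+x_1))/N$. Under either matching of the chains, each of these differs by at least $\delta\tau/N$. Hence
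$$\operatorname{err}(\theta,\theta')\ge\frac{2R^2\delta\tau}{n^2}\ge\frac{\delta\tau}{32}.\tag{6}$$

Set $\tau=A\epsilon$ with $A=96/\delta$, so that the error in (6) is at least $3\epsilon$. An estimator that succeeds on both mixtures then distinguishes them. With $T$ trails this requires $T\tau^k\ge1/3$. For $\epsilon\le(3A)^{-2}$, we obtain
$$T\ge(3A\epsilon)^{-k}\ge\epsilon^{-k/2}.$$
Finally, $n=\Theta(r)$, and in variant (B) the co-kernel has dimension $O(r)$. $\square$

The same $4R^2$ edges show that the two chains of $\theta$ are at average total variation distance $\Omega(1)$ from each other.

### 5.2 Longer trails and more chains

**Theorem 6.** *Each of the following holds for infinitely many $n$, with parameters of $O(\log n)$ bits.*

*(a) For fixed $t\ge3$, some mixture of two chains on $n$ states needs $\epsilon^{-2^{\Omega(n/t)}}$ $t$-trails.*

*(b) For fixed $L\ge2$, some mixture of $L$ chains on $n$ states has a co-kernel of dimension $L+1$ and needs $\epsilon^{-2^{\Omega(n)}}$ 3-trails.*

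*Proof.* We transform the pair $\theta,\theta'$ from variant (C). In both parts, the distance between the trail distributions does not increase, and (6) loses a factor that depends only on $t$ or $L$. After enlarging $A$, the preceding proof applies once identifiability is checked. We check it for $\theta$; the argument for $\theta'$ is the same.

(a) Replace each state $j$ by a deterministic path $j_1\to\dots\to j_{t-2}$. Chain $\ell$ moves from $j_{t-2}$ to $k_1$ with probability $M^\ell(j,k)$, and starts at each $j_a$ with probability $s_j^\ell/(t-2)$. One old 3-trail suffices to simulate one new $t$-trail.

Take any mixture with the new $t$-trail distribution. Its trails that begin at the end of a path traverse one more path and enter a third. They therefore define a mixture on the old states with the old 3-trail distribution; rows that these trails never use can be filled in arbitrarily. This mixture must be $\theta$, up to order.

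In particular, both chains enter every path, so both follow every path deterministically. Trails from $j_a$ reveal the combination of $M^+(j,\cdot)$ and $M^-(j,\cdot)$ whose coefficients are the starting probabilities at $j_a$. These two rows differ, so the coefficients are determined.

(b) Rename the old chains 1 and 2, and add *hubs* $o_1,\dots,o_{2L}$. Give the edge $(o_p,o_q)$ color $\ell$ if $q-p\in\{2\ell-2,2\ell-1\}$ modulo $2L$. As in [4, Lemma 5], each color class is a connected bipartite graph on all tails and heads.

Keep the old weights $E^1,E^2$. Give chain $\ell$ weight 1 on the following edges, and then normalize:

- the edges of color $\ell$;
- the edge $o_\ell\to h_+$, if $\ell\le2$;
- the edges $o_\ell\to j$ and $j\to o_\ell$ for every old state $j$, if $\ell\ge3$.

Take any mixture with the new 3-trail distribution. For a hub $o$, the restriction of $O_o$ to the hubs is positive exactly on $L$ blocks, one per color, with disjoint rows and columns. The contribution of one chain is supported on a rectangle, so it lies in one block. Thus chains and colors are matched bijectively at $o$. Adjacent hubs agree on which chain uses the edge between them. So after reordering, the edges of color $\ell$ are used by chain $\ell$ alone.

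An edge into $j$ that only chain $\ell$ uses reveals $M^\ell(j,\cdot)$. This determines the rows, and hence the starting probabilities, at all hubs. The edges leaving the hubs then determine the rows of chains $3,\dots,L$, and the rows of chains 1 and 2 at $h_+$. Trails $j\to o_\ell\to o'$ whose second edge has color $\ell$ determine $s_j^\ell$ for $\ell\ge3$.

The trails within the old states therefore come from chains 1 and 2. They determine these chains up to a swap, which the rows at $h_+$ exclude.

Finally, a co-kernel element is constant on the hubs, because the color classes are connected. Subtract that constant. Coordinates $3,\dots,L$ then vanish, and the first two form an arbitrary old co-kernel element with $\varphi_{h_+}=0$. These span one dimension, so the total is $L+1$. $\square$

### 5.3 Conditions for unique reconstruction

It is conjectured in [4] that their condition is necessary for unique reconstruction. Variants (A) and (C) of Theorem 5 are identifiable without being well-distributed, since each flat state adds a dimension to the co-kernel. Moreover, no condition that is checkable in polynomial time is both necessary and sufficient, unless $\mathrm P=\exists\mathbb R$. Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to the existential theory of the reals, and $\forall\mathbb R$ is its complement class.

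**Corollary 7.** *Deciding whether a given rational mixture of two chains is 3-identifiable is $\forall\mathbb R$-complete, even if all transition probabilities are within 1% of $1/n$.*

*Proof.* The existence of a second mixture is an existential sentence, which gives membership.

It is $\exists\mathbb R$-complete to decide whether polynomials of degree at most two have a common zero in the unit ball [11]. Homogenize them with a new variable $x_*$, and add the equations $x_*^2=x_*$ and $x_\circ^2+\sum_ix_i^2=x_*^2$, where $x_\circ$ is also new. All coordinates of all solutions lie in $[-1,1]$. The origin is a solution, and it is the only one exactly when the original polynomials have no common zero in the ball.

Output the mixture for the origin in variant (A), with $R=1$. Section 4.3 computes it in polynomial time. $\square$

## 6 Upper bounds

In this section $L=2$, and constants multiplying error terms may depend on $\theta$. Let $\zeta$ be the $\ell_1$ distance between the $t$-trail distributions of $\theta$ and another mixture $\theta'$.

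**Definition 8 (Stable).** *The mixture $\theta$ is $\alpha$-stable for $t$-trails if $\operatorname{err}(\theta,\theta')=O(\zeta^{1/\alpha})$ for all $\theta'$.*

Consider the estimator that returns a mixture whose trail distribution is closest to the empirical one. With $T$ trails it achieves $\zeta=O(T^{-1/2})$ with probability $2/3$. So it learns an $\alpha$-stable mixture to error $\epsilon$ from $O(\epsilon^{-2\alpha})$ trails.

The set of mixtures is compact. To prove that an identifiable $\theta$ is stable, it therefore suffices to treat $\theta'$ close to $\theta$. We use two published results.

*Hoffman's bound* [7]. The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints.

*The effective Łojasiewicz inequality* [2, Theorem 1]. Let $F,G$ be continuous functions on a compact set $X\subset\mathbb R^k$, with $G=0$ wherever $F=0$. Suppose that $X$ and the graphs of $F$ and $G$ are Boolean combinations of sign conditions on finitely many polynomials of degree at most $d$, where $d\ge2$. Then $|G|^\nu=O(|F|)$ on $X$ for some $\nu\le(8d)^{2(k+7)}$.

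It is essential for us that this bound on $\nu$ does not depend on the number of polynomials.

### 6.1 Trails of length three

**Theorem 9.** *Every 3-identifiable mixture of two chains is $2^{O(n)}$-stable for 3-trails. If all $O_j$ have rank two and the co-kernel has dimension $D$, it is $2^{O(D)}$-stable. The constants in these exponents are absolute.*

*Proof.* Keep the biases $y'$ of $\theta'$ on the edges of $\theta$, and replace its weights by $w$. This moves its parameters by $O(\zeta)$. So we may assume that $w'=w$ and $C_j'=C_j+O(\zeta)$.

At a state $j$, write $u=(y_{ij}-b_j)_i$ and $v=(y_{jk}-b_j)_k$, and define $u',v'$ likewise. If $C_j\ne0$, set
$$\mu_j=\frac{\langle u',u\rangle}{\langle u,u\rangle},\qquad\lambda_j=\frac{\langle v',v\rangle}{\langle v,v\rangle},\qquad F_j=\lambda_j\mu_j(1-b_j^2)-(1-b_j'^2).$$
By Lemma 3(a), we have $u'=\mu_ju+O(\zeta)$, $v'=\lambda_jv+O(\zeta)$, and $F_j=O(\zeta)$. If $C_j=0$, then $\|u'\|\|v'\|=O(\zeta)$, so one of $u',v'$ is $O(\sqrt\zeta)$.

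Note that $b'_j,\lambda_j,\mu_j$ are linear functions of $y'$. For each way of choosing one of $u',v'$ at the states with $C_j=0$, define a polytope $\Pi$ by the following constraints:

- $y'$ lies in a small fixed closed box around $y$, and all $|y'_{ij}|\le1$;
- $u'=\mu_ju$ and $v'=\lambda_jv$ wherever $C_j\ne0$;
- the chosen vector vanishes wherever $C_j=0$.

Let $F=\max_j|F_j|$, where an empty maximum is 0. A zero of $F$ in $\Pi$ describes a mixture with the same 3-trail distribution as $\theta$. By identifiability, the only possible zero is $y$.

Our $y'$ violates the constraints of one of these finitely many polytopes by $O(\sqrt\zeta)$. For small $\zeta$, that polytope $\Pi$ is nonempty. By Hoffman's bound, $y'$ is within $O(\sqrt\zeta)$ of some $y''\in\Pi$, and so $F(y'')=O(\sqrt\zeta)$. For small $\zeta$ this forces $y\in\Pi$, since otherwise $F$ is bounded away from zero on $\Pi$.

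Let $P$ be the linear map $y'\mapsto(b',\lambda,\mu)$. The polytope $P(\Pi)$ has dimension $k\le3n$. On it, $F$ is a maximum of absolute values of quadratics, and its only zero is $Py$. The Łojasiewicz inequality, applied in the affine hull of $P(\Pi)$, gives
$$\|Py''-Py\|_\infty^\nu=O(\sqrt\zeta),\qquad\nu=16^{2(k+7)}.$$
The only point of $\Pi$ that maps to $Py$ is $y$. A second use of Hoffman's bound gives $\|y''-y\|=O(\|Py''-Py\|)$. Hence $\theta$ is $2\nu$-stable.

If all $O_j$ have rank two, then no $C_j$ vanishes. Every point of $\Pi$ then has the form $y'_{ij}=\varphi_j(y_{ij})=\psi_i(y_{ij})$ for affine functions $\varphi_j,\psi_i$. By (2), $k\le\dim\Pi\le D$. $\square$

In particular, 3-identifiable mixtures of two chains that are well-distributed have a bounded exponent. By Theorem 5, one more dimension in the co-kernel can raise the exponent to $2^{\Theta(n)}$.

### 6.2 Trails of length four

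**Theorem 10.** *For each $t\ge4$ there is a constant $\alpha_t$, independent of $n$, such that every $t$-identifiable mixture of two chains with positive transition probabilities is $\alpha_t$-stable for $t$-trails.*

*Proof.* For a sequence of states $\pi$, let $p^\pm(\pi)$ be the probability that chain $\pm$ is chosen and the trail begins with $\pi$. We observe $p(\pi)=p^+(\pi)+p^-(\pi)$. Identifiability implies $M^+\ne M^-$, since otherwise starting mass could be moved between the chains.

We first claim that, for every state $a$, the vectors $(p^+(\pi),p^-(\pi))$ span $\mathbb R^2$ as $\pi$ ranges over sequences of at most three states that end in $a$. If not, then $p^\pm(ija)/p^\pm(ja)$ is the same for both chains. With $\rho_i=s_i^+/s_i^-$, this says
$$\rho_iM^+(i,j)=M^-(i,j)\rho_j.$$
Summing over $j$ gives $\rho=M^-\rho$. Since $M^-$ is positive, $\rho$ is constant. Then $M^+=M^-$, a contradiction.

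Now fix $a,k$ such that the numbers $q_\pm=M^\pm(a,k)$ differ. For $\pi$ as in the claim,
$$p^\pm(\pi)=\pm\frac{p(\pi k)-q_\mp\,p(\pi)}{q_+-q_-}.$$
Choose two such sequences whose vectors are independent. For each $j$, the two equations
$$p(\pi j)=p^+(\pi)M^+(a,j)+p^-(\pi)M^-(a,j)$$
determine $M^\pm(a,j)$. The remaining parameters follow:
$$M^\pm(j,a)=\frac{p^\pm(aja)}{p^\pm(a)M^\pm(a,j)},\qquad s_j^\pm=\frac{p^\pm(ja)}{M^\pm(j,a)},\qquad M^\pm(i,j)=\frac{p^\pm(ija)}{s_i^\pm M^\pm(j,a)}.$$
So each parameter of a mixture near $\theta$ is a rational function, of absolutely bounded degree, of its own $q=(q_+,q_-)$ and its observations. No denominator vanishes at $\theta$.

Let $\Gamma(q')$ be the parameter vector that these formulas produce from $q'$ and the observations of $\theta$. If $q'$ is the pair belonging to $\theta'$, then $\theta'=\Gamma(q')+O(\zeta)$. On a small closed square around $q$, define
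$$F(q')=\max_{1\le|\pi|\le t}\big|p_{\Gamma(q')}(\pi)-p_\theta(\pi)\big|,\qquad G(q')=\|\Gamma(q')-\theta\|_\infty.$$
Here $p_{\Gamma(q')}$ is given by the usual product formula, although the rows of $\Gamma(q')$ need not sum to 1.

Suppose $F(q')=0$, and let $r_j^\pm$ be the row sums of $\Gamma(q')$. For a sequence $\pi$ of at most three states that ends in $j$, the identity $\sum_ip(\pi i)=p(\pi)$ becomes
$$p^+_{\Gamma(q')}(\pi)(r_j^+-1)+p^-_{\Gamma(q')}(\pi)(r_j^--1)=0.$$
The spanning claim persists near $\theta$, so $r_j^\pm=1$. The entries of $\Gamma(q')$ are positive, and its starting probabilities sum to 1 by the case $|\pi|=1$. Thus $\Gamma(q')$ is a mixture near $\theta$ with the same $t$-trail distribution, and $G(q')=0$.

The Łojasiewicz inequality now applies with two variables and degree $O(t)$. At the pair belonging to $\theta'$ we have $F=O(\zeta)$, and the theorem follows. $\square$

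For the nearly uniform mixtures of Theorem 5, the dependence on $n$ is polynomial as well.

**Proposition 11.** *Suppose that all parameters of a two-chain mixture are at least $\gamma$, and that $|M^+(a,a)-M^-(a,a)|\ge\gamma$ for a known state $a$. Then $(n/\gamma)^{O(1)}\epsilon^{-2}$ 4-trails suffice for recovery error $\epsilon\le1$ with probability $2/3$, with absolute constants.*

*Proof.* We use Prony's method. For $e=0,\dots,3$, let $m_e$ be the probability that a trail begins with $e+1$ copies of $a$. The numbers $q_\pm=M^\pm(a,a)$ are the roots of
$$(m_0m_2-m_1^2)X^2-(m_0m_3-m_1m_2)X+(m_1m_3-m_2^2).$$
Its leading coefficient is $s_a^+s_a^-(q_+-q_-)^2\ge\gamma^4$.

Next, $p(ajk)$ and $p(aajk)=q_+p^+(ajk)+q_-p^-(ajk)$ determine $p^\pm(ajk)$. Normalizing over $k$ gives $M^\pm(j,k)$.

Every divisor, and the one radicand, has absolute value at least $\gamma^{O(1)}$. So sufficiently small errors in the observations, of size at most $(\gamma/n)^{O(1)}$, are amplified by at most $(n/\gamma)^{O(1)}$. The empirical distribution of $T$ trails has expected $\ell_1$ error at most $n^2/\sqrt T$. $\square$

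In variant (A) of Theorem 5, the loop at $h_+$ satisfies this hypothesis with $\gamma=\Omega(1/n)$, for both $\theta$ and $\theta'$. At constant accuracy, one more step per trail thus reduces the number of samples from doubly exponential to polynomial.

## 7 Conclusions

We have shown that 3-trails can determine a mixture of two chains while leaving it out of reach of any reasonable sample. The worst exponent of $1/\epsilon$ is $2^{\Theta(n)}$. It occurs for nearly uniform chains, and also for mixtures that miss being well-distributed by one dimension. For two chains with positive transition probabilities, the exponent stops depending on $n$ at trail length four.

Our upper bounds cover only two chains. It would be interesting to know whether, for $L\ge3$ positive chains, the exponent for 4-trails is bounded by a function of $L$ alone.
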